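# Generic Identification in Tree-Shaped Structural Causal Models with an Unknown Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tree-shaped linear structural causal model (SCM), the directed edges form a tree, while the bidirected edges, which stand for hidden confounders, are arbitrary. Generic identification in these models is well understood when the graph is given. We ask what the covariances identify when neither the tree nor the confounders are known. We give a local graphical criterion under which all faithful tree-shaped explanations of the covariances agree on a causal parameter. For a large class of models without instruments, we prove that the parameters are identifiable without the graph if and only if they are identifiable with it. On $n$ nodes, $n+1$ unconfounded pairs can suffice, and $n-1$ are needed even when the graph is given. For random confounding, we determine the sharp threshold at which the whole model becomes identifiable, and at constant density we recover it in polynomial time.

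## 1 Introduction

Estimating causal effects from observational data requires assumptions. In a linear SCM, these are collected in a mixed graph. A directed edge $i\to j$ carries a direct effect, and a bidirected edge $i\leftrightarrow j$ allows the error terms of $i$ and $j$ to be correlated. The model is *tree-shaped* if every node $i$ other than the root $0$ has exactly one parent $p(i)$ and there are no directed cycles. Then

$$X_0=\varepsilon_0,\qquad X_i=\lambda_iX_{p(i)}+\varepsilon_i\quad(1\le i<n).$$

The errors have a positive definite covariance matrix $\Omega=(\omega_{i,j})$, with $\omega_{i,j}=0$ whenever the edge $i\leftrightarrow j$ is *missing*. The identification problem is to recover the $\lambda_i$ from the graph and the covariance matrix $\Sigma=(\sigma_{i,j})$ of $X$.

The missing edges are what makes identification possible. They are also hard to justify, since each asserts the absence of something unobserved. In a phylogenetic model, for instance, one would have to name pairs of species that share no environmental influence. Do we have to know which edges are missing, or is it enough that some are? Do we even have to know the tree?

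We call the parameters *generic* if the $\lambda_i$ and the free entries of $\Omega$ are algebraically independent over $\mathbb Q$. This holds almost everywhere. An *explanation* of $\Sigma$ is any tree-shaped SCM on the same variables with nonzero coefficients and covariance matrix $\Sigma$. Its tree, root and bidirected edges are unrestricted.

If all bidirected edges are present, then any tree with any coefficients is an explanation. As usual in causal discovery, we therefore exclude explanations that rely on a coincidence. An explanation is *faithful* if every polynomial over $\mathbb Q$ that vanishes at $\Sigma$ vanishes on all covariance matrices of its graph. Equivalently, its model has the smallest possible dimension (Lemma 1).

To compare different trees, let $\mu'_u$ be the total effect of the root of an explanation on $u$, that is, the product of the coefficients on the path to $u$.

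**Definition 1 (Blind identification).** *The parameter $\lambda_i$ is blindly identifiable if, for generic parameters, every faithful explanation satisfies $\mu'_i/\mu'_{p(i)}=\lambda_i$. A model is blindly identifiable if all $\lambda_i$ are.*

In particular, a faithful explanation that contains the edge $p(i)\to i$ must give it the true coefficient. The instrumental variable model $0\to1\to2$ with $1\leftrightarrow2$ is generically identifiable. It is not blindly identifiable, because it imposes no equation on $\Sigma$. In contrast, the path $0\to1\to\dots\to5$ with the five bidirected edges $0\leftrightarrow i$ will turn out to be blindly identifiable.

### 1.1 Previous results

Van der Zander et al. [2022] introduced tree-shaped SCMs and showed that cycles of missing edges can identify parameters. Gupta and Bläser [2024] gave a complete randomized polynomial-time algorithm. Briefs and Bläser [2025] reduced its running time to $O(n^3\log^2n)$. They also showed that the half-trek criterion [Foygel et al., 2012] identifies nothing if no edge to the root is missing. Recently, van der Zander [2027] found a complete graphical criterion and a deterministic $O(n^2)$ algorithm. All these results take the graph as input.

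Without confounding, the undirected tree can be learned as a maximum-weight spanning tree [Chow and Liu, 1968]. With correlated errors, different graphs can impose the same equations on $\Sigma$. Van Ommen and Mooij [2017] study this algebraic equivalence and derive the equations for half-trek identifiable graphs. Nowzohour et al. [2017] study equivalence of bow-free graphs, in which no parent is confounded with its child. Wang and Drton [2023] recover bow-free graphs from non-Gaussian data. Asiaee et al. [2026] allow bows and study which equivalence class the sparsest representations of $\Sigma$ recover. For a single effect, Kang et al. [2016] show that one need not know which instruments are valid if a majority is. We are not aware of earlier criteria for blind identification in tree-shaped SCMs.

Our question has an analogue in rigidity theory. Gortler, Theran and Thurston [2019] prove that in dimension at least two, a generic point set that is determined by certain labeled distances is also determined by the unlabeled ones. We borrow their reduction to an equality of varieties. We also borrow the idea of stresses and their common kernel from Connelly [2005] and Gortler, Healy and Thurston [2010].

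### 1.2 Our results

Our first contribution is a local criterion (Theorem 1). Certain subgraphs of missing edges, which we call anchors, make their parameters blindly identifiable, whatever the rest of the graph looks like. An anchor can have as few as five nodes, and identifiability spreads from it along pairs of missing edges.

Second, suppose that no edge to the root is missing, and that the graph of missing edges on the other nodes stays connected and non-bipartite when any one node is deleted. Then blind identifiability is equivalent to generic identifiability (Theorem 2). Redundancy of edges cannot replace this condition on nodes: a model can remain generically identifiable after dropping any $t$ of its assumptions, for $t$ as large as we like, and still fail to be blindly identifiable (Proposition 1).

Third, we describe all faithful explanations of a blindly identifiable model (Theorem 3). We also give an algorithm that finds one from $\Sigma$ alone when identifiability spreads from a small set (Theorem 4).

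These results show that not knowing the graph costs few additional missing edges. For trees that are not stars, Section 5 gives the following comparison.

| | Necessary, graph given | Sufficient, graph unknown |
|---|---|---|
| Well-placed missing edges | $n-1$ | $n+1$ |
| Edges missing with probability $q$ | $nq\ge\ln n-O(1)$ | threshold at $nq=\ln n+\ln\ln n$ |

In the random case, $\Sigma$ also determines the tree, its root and every confounded pair.

Our results concern the exact covariance matrix and tree-shaped explanations. Theorem 1 is a sufficient condition, and we do not characterize blind identifiability for all graphs.

Section 2 fixes the notation and Section 3 introduces stresses. Section 4 contains the criteria and the algorithm. Section 5 applies them to missing cycles and random graphs. Omitted proofs are in Appendices A to C.

## 2 Blind identification

Let $M=(V,D,B)$ be the true graph, with $V=\{0,\dots,n-1\}$ and generic parameters. Let $H=(V,\bar B)$ be its graph of missing edges. The word *neighbor* refers to $H$, and $N(i)$ is the set of neighbors of $i$. We put

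$$R=N(0),\qquad U=V\setminus(R\cup\{0\}).$$

So $U$ consists of the nodes that are confounded with the root.

The *tree edge of* $i\neq0$ is $\{p(i),i\}$. We write $[u,v]$ for the set of nodes whose tree edges form the undirected path from $u$ to $v$. Two nodes $u,v$ lie in the same *cluster* if $[u,v]\subseteq R$.

Primed symbols refer to an explanation, and $r$ is its root. Its residuals $\varepsilon'_r=X_r$ and $\varepsilon'_k=X_k-\lambda'_kX_{p'(k)}$ form a basis of the linear forms in $X$. A graph $M'$ with nonzero coefficients $\lambda'$ gives an explanation exactly when $\varepsilon'_k$ and $\varepsilon'_l$ are uncorrelated for every edge $\{k,l\}$ of $H'$.

Let $\mathcal V(M)$ be the complex Zariski closure of the set of covariance matrices of $M$. It is irreducible and defined over $\mathbb Q$. Its dimension is at most the number of parameters, $\operatorname{par}(M)=2n-1+|B|$.

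**Lemma 1.**

*(a) An explanation is faithful iff $\mathcal V(M')=\mathcal V(M)$ iff $\dim\mathcal V(M')\le\dim\mathcal V(M)$.*

*(b) Suppose that $\dim\mathcal V(M)=\operatorname{par}(M)$. Then every explanation with $|B'|\le|B|$ is faithful, and all parameters for $M$ that produce $\Sigma$ have nonzero coefficients.*

*(c) Suppose that $M$ is blindly identifiable. Then $\dim\mathcal V(M)=\operatorname{par}(M)$, the model is generically identifiable, and every faithful explanation has $|B'|=|B|$.*

See Appendix A for the proof. For a blindly identifiable model, the faithful explanations are thus the sparsest ones.

Following van der Zander [2027], we divide each $X_u$ by the true total effect of $0$ on $u$. This maps explanations to explanations and preserves every variety $\mathcal V(M')$. From now on, **all true coefficients are $1$**, and faithfulness is understood as in Lemma 1(a). The free entries of $\Omega$ remain algebraically independent, so we treat them as indeterminates. To identify $\lambda_i$ blindly, we have to show that $\mu'_i=\mu'_{p(i)}$.

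Now $X_u-X_v=\sum_{l\in[u,v]}\pm\varepsilon_l$. Writing $z_l=\omega_{0,l}$, we get

$$\operatorname{Cov}(X_u-X_v,X_x)=\sum_{l\in[u,v]\cap U}\pm z_l+(\text{terms }\omega_{k,l}\text{ with }k,l\ne0),\tag{1}$$

where the first sum does not depend on $x$. For $i,j\neq0$, define

$$a_{i,j}=\operatorname{Cov}(X_{p(i)},\varepsilon_j)=z_j+\sum_{l\in[0,p(i)]}\omega_{l,j}.\tag{2}$$

This is nonzero for $j\in U$. For neighbors $i,i'\ne0$ of $j$, we have $a_{i,j}-a_{i',j}=\sum_{l\in[i,i']}\pm\omega_{l,j}$. Hence $a_{i,j}\ne a_{i',j}$ iff $[i,i']\not\subseteq N(j)$. In van der Zander's terminology, $j$ then *sees $i$ and $i'$ differently*.

## 3 Stresses

We need objects that can be computed from $M$ and that constrain every faithful explanation. The normal vectors of $\mathcal V(M)$ at $\Sigma$ have this property.

A *stress* is a real symmetric matrix $w$, supported on the edges of $H-0$, such that

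$$\sum_jw_{i,j}\,a_{i,j}=0\quad\text{for all }i\neq0.\tag{3}$$

We associate with it the quadratic polynomial $Q_w=\sum_{i,j}w_{i,j}\varepsilon_i\varepsilon_j$, regarding the $X_u$ as indeterminates.

**Lemma 2.** *For every stress $w$ and every faithful explanation, $Q_w$ is a linear combination of the products $\varepsilon'_k\varepsilon'_l$ over the edges $\{k,l\}$ of $H'$.*

*Proof.* Pair quadratic forms with symmetric matrices by $\langle X_uX_v,S\rangle=S_{u,v}$. For an edge $\{i,j\}$ of $H-0$, differentiating $\langle\varepsilon_i\varepsilon_j,\Sigma\rangle=0$ along a curve of parameters gives

$$\langle\varepsilon_i\varepsilon_j,\dot\Sigma\rangle=a_{i,j}\dot\lambda_i+a_{j,i}\dot\lambda_j.\tag{4}$$

So $\langle Q_w,\dot\Sigma\rangle=0$ by (3). At generic parameters, the vectors $\dot\Sigma$ span the tangent space of $\mathcal V(M)$ at $\Sigma$, and this remains true after rescaling.

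The linear space $\{S:\langle\varepsilon'_k\varepsilon'_l,S\rangle=0\text{ for all edges }\{k,l\}\text{ of }H'\}$ is obtained by fixing $\lambda'$ and varying $\Omega'$. It contains $\Sigma$ and lies in $\mathcal V(M')=\mathcal V(M)$, so it lies in the tangent space. Hence $Q_w$ annihilates it, which is the claim. $\square$

**Lemma 3.** *Let $A\subseteq U$ and let $H[A]$ be connected and non-bipartite. If $a_{i,j}\delta_i+a_{j,i}\delta_j=0$ on all edges of $H[A]$, then $\delta=0$ on $A$. Equivalently, the map $w\mapsto(\sum_jw_{i,j}a_{i,j})_{i\in A}$ from edge weights on $H[A]$ to $\mathbb R^A$ is onto.*

*Proof.* Going around an odd cycle $i_1,\dots,i_m$ gives $\delta_{i_1}\big(\prod_ta_{i_t,i_{t+1}}+\prod_ta_{i_{t+1},i_t}\big)=0$. Both products are nonzero polynomials with nonnegative coefficients, so $\delta_{i_1}=0$. This propagates along the edges. The second statement is the transpose of the first. $\square$

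Call a graph *$t$-robust* if it is connected and non-bipartite after deleting any set of at most $t$ nodes. Such a graph has minimum degree at least $t+1$. The next lemma, proved in Appendix A, says that the stresses of a robust graph have no common kernel and no common infinitesimal symmetry.

**Lemma 4.** *Let $C\subseteq U$, and suppose that some node of $C$ sees two of its neighbors in $C$ differently.*

*(a) If $H[C]$ is $1$-robust and $\tau\in\mathbb R^C$ satisfies $w\tau=0$ for all stresses $w$ on $H[C]$, then $\tau=0$.*

*(b) If $H[C]$ is $2$-robust and $G\in\mathbb R^{C\times C}$ satisfies $wG+G^Tw=0$ for all stresses $w$ on $H[C]$, then $G=0$.*

## 4 Identification without the graph

### 4.1 The root of an explanation

The main difficulty is that an explanation may use its root as an instrument where the true model has none. We show that this forces part of $H'$ to be bipartite. A bipartition gives a symmetry of the stresses, which we then compare with Lemma 4.

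Fix an explanation. Let $P$ be the set of nodes $k\ne r$ such that $k$ and $p'(k)$ lie in the same cluster.

**Lemma 5.** *The component of $r$ in $H'-P$ is bipartite.*

*Proof.* Put $Y_r=X_r$. Consider the symmetric matrices $S$ for which there are nonzero complex forms $Y_k\in\operatorname{span}(X_k,X_{p'(k)})$, $k\neq r$, with $\langle Y_kY_l,S\rangle=0$ on all edges of $H'$. This set is the projection of a variety along a product of projective lines. It is therefore Zariski closed and defined over $\mathbb Q$. It contains $\Sigma$, and the free $\omega_{i,j}$ are algebraically independent. So it contains every $S$ with $\langle\varepsilon_i\varepsilon_j,S\rangle=0$ on all edges of $H$.

Choose numbers $h_u>0$ such that $h_u=h_v$ iff $u$ and $v$ lie in the same cluster. Define linear functionals by $\alpha(X_u)=1$ and $\beta(X_u)=h_u$, and put $S_{u,v}=h_u+h_v$. Then

$$\langle YY',S\rangle=\alpha(Y)\beta(Y')+\beta(Y)\alpha(Y').$$

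We have $\alpha(\varepsilon_j)=0$ for $j\ne0$ and $\beta(\varepsilon_j)=0$ for $j\in R$. So $S$ belongs to the set above. Let $Y_k$ be corresponding forms.

For $k\notin P$, the point $(\alpha(Y_k):\beta(Y_k))$ of the projective line is well defined. Along an edge of $H'-P$, it changes from $(x:y)$ to $(x:-y)$. At $r$ it equals $(1:h_r)$, which differs from $(1:-h_r)$. This colors the component of $r$ properly with two colors. $\square$

Let $s_k=1$ on the side of this component that contains $r$, let $s_k=-1$ on the other side, and let $s_k=0$ elsewhere. We compute modulo the forms $\varepsilon'_k$ with $k\in P$, that is, in the polynomial ring generated by the remaining residuals. Let $\partial$ be the derivation of this ring with $\partial\varepsilon'_k=s_k\varepsilon'_k$. Every edge of $H'-P$ has $s_k+s_l=0$. If the explanation is faithful, Lemma 2 therefore gives

$$0=\partial Q_w=2\sum_{i,j}w_{i,j}\,\varepsilon_i\,\partial\varepsilon_j\quad\text{for every stress }w.\tag{5}$$

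The coefficient of $\varepsilon'_r$ in $X_u$ is $\mu'_u$, and $s_r=1$. Hence

$$\partial\varepsilon_j=0\quad\Longrightarrow\quad\mu'_j=\mu'_{p(j)}.\tag{6}$$

**Observation 1.** *The forms $\varepsilon_j$, $j\in U$, remain linearly independent in the quotient.*

Indeed, their tree edges form a tree on the clusters, while the edges $\{k,p'(k)\}$, $k\in P$, form a forest inside the clusters. The union is a forest. Each of the corresponding forms has nonzero coefficients at both ends of its edge, so independence follows by removing leaves.

### 4.2 A local criterion

**Definition 2.** *An anchor is a set $C\subseteq U$ such that $H[C]$ is $2$-robust and some node of $C$ sees two of its neighbors in $C$ differently. The closure of a set is obtained by repeatedly adding a non-root node that has two neighbors in $U$ among the nodes collected so far.*

For example, five pairwise unconfounded nodes of $U$ form an anchor if the tree edge of one of them separates the tree edges of two others. This applies to the path in the introduction.

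**Theorem 1.** *If $j$ lies in the closure of an anchor, then $\lambda_j$ is blindly identifiable.*

*Proof.* Fix a faithful explanation and an anchor $C$. By (6), it suffices to show that $\partial\varepsilon_j=0$ on the closure.

By Observation 1, we can extend the $\varepsilon_j$, $j\in C$, by forms $y_1,y_2,\dots$ to a basis of the linear forms of the quotient. For $j\in C$, write

$$\partial\varepsilon_j=\sum_{k\in C}G_{j,k}\,\varepsilon_k+\sum_m\tau^m_j\,y_m.$$

Comparing coefficients in (5) gives $wG+G^Tw=0$ and $w\tau^m=0$ for every stress on $H[C]$. By Lemma 4, $\partial\varepsilon_j=0$ for all $j\in C$.

We continue by induction. Let $A$ be the set of nodes of $U$ collected so far. The graph $H[A]$ is connected and non-bipartite. Let the next node $k$ have the neighbors $i,j\in A$. The weights $w_{k,i}=a_{k,j}$ and $w_{k,j}=-a_{k,i}$ satisfy (3) at $k$. By Lemma 3, weights on $H[A]$ complete them to a stress. For this stress, (5) reads

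$$(a_{k,j}\varepsilon_i-a_{k,i}\varepsilon_j)\,\partial\varepsilon_k=0.$$

The first factor is nonzero by (2) and Observation 1. So $\partial\varepsilon_k=0$. $\square$

### 4.3 No missing edges to the root

If the root is confounded with every node, a weaker connectivity assumption gives an exact answer.

**Theorem 2.** *Let $R=\emptyset$ and let $H-0$ be $1$-robust. The following are equivalent.*

1. *$M$ is blindly identifiable.*
2. *$M$ is generically identifiable.*
3. *Some node sees two of its neighbors differently.*

*Proof.* Lemma 1(c) shows that 1 implies 2. That 2 implies 3 is a special case of the criterion of van der Zander [2027]. Appendix A contains a direct proof.

Assume 3 and fix a faithful explanation. All clusters are single nodes, so $P=\emptyset$. As before, let $\alpha(X_u)=1$ for all $u$. This functional gives the coefficient of $\varepsilon_0$ in the basis $\varepsilon_0,\dots,\varepsilon_{n-1}$.

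Put $\tau_j=\alpha(\partial\varepsilon_j)$ for $j\ne0$. The coefficient of $\varepsilon_i\varepsilon_0$ in (5) is $2(w\tau)_i$, so $\tau=0$ by Lemma 4(a). Thus $\alpha\circ\partial$ vanishes on $\ker\alpha$ and is a multiple of $\alpha$. Evaluating at $X_r$ shows that $\alpha\circ\partial=\alpha$. Evaluating at $\varepsilon'_k$ now gives

$$(s_k-1)(1-\lambda'_k)=0\quad\text{for all }k\neq r.$$

Suppose that $k$ is adjacent to $r$ in $H'$. Then $s_k=-1$, so $\lambda'_k=1$ and $\operatorname{Cov}(X_k-X_{p'(k)},X_r)=0$. This contradicts (1). So $r$ is isolated in $H'$. It follows that $s_k=0$ and $\lambda'_k=1$ for all $k\neq r$, and $\mu'$ is constant. $\square$

One might expect any sufficiently overidentified model to be blindly identifiable. Appendix C shows that this is false.

**Proposition 1.** *For every $t\ge0$, there is a tree-shaped SCM with $R=\emptyset$ that is not blindly identifiable, although it is generically identifiable after adding any set of at most $t$ bidirected edges.*

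### 4.4 Recovering the graph

For $I\subseteq V$, let $N(I)=\bigcap_{l\in I}N(l)$. Give each pair of nodes the weight $d(u,v)=|N([u,v])|$. The following theorem resembles the result of Chow and Liu [1968], with counts of missing edges in place of mutual information.

**Theorem 3.** *Let $M$ be blindly identifiable. A tree with root $r$ carries a faithful explanation iff it is a maximum-weight spanning tree for $d$ and $R\subseteq N(l)$ for all $l\in[0,r]$. The explanation on this rooted tree is then unique, and $H'$ is isomorphic to $H$. Moreover:*

*(a) The undirected tree is determined iff there are no distinct nodes $k,l\neq0$ whose tree edges share an endpoint and which satisfy $N(k)\subseteq N(l)$.*

*(b) The root is determined iff no child $l$ of $0$ satisfies $N(0)\subseteq N(l)$.*

The proof is in Appendix A.

### 4.5 An algorithm

We count arithmetic operations, square roots and equality tests on real numbers at unit cost.

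A *label* of a pair $\{u,v\}$ is a form $X_u-tX_v$ with $t\neq0$. It proposes $t$ as the ratio of the total effects on $u$ and $v$. For a guessed root $r$, its *signature* is the set $\{\eta,1/\eta\}$ with $\eta=\sigma_{r,u}/(t\sigma_{r,v})$. Signatures do not change when the variables are rescaled.

**Algorithm 1** Blind identification

**Input:** A covariance matrix $\Sigma$ and an integer $b$

**Output:** An explanation of $\Sigma$

1. Enumerate all choices of a root $r$, of $b$ pairs of nodes, and of a connected graph on these pairs that has exactly one cycle, of odd length.
2. Find labels of the pairs that are uncorrelated along this graph, by composing Möbius transformations as in [Gupta and Bläser, 2024]. Discard the choice if a transformation is singular or the cycle gives the identity. Run steps 3 to 5 for each of the at most two solutions.
3. As long as possible, give an unlabeled pair a label that is uncorrelated with two existing labels whose signatures differ from each other and from $\{1\}$.
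4. If the labeled pairs do not connect $V$, discard the solution. Otherwise, rescale the variables so that the labels on some spanning tree become differences.
5. Give $\{u,v\}$ as weight the dimension of the span of those forms $X_x$ and $X_x-X_y$ that are uncorrelated with $X_u-X_v$. Root a maximum-weight spanning tree at $r$, set its coefficients to $1$, and join correlated residuals by bidirected edges.
6. Return an explanation with the fewest bidirected edges among those found, in the original scale.

**Theorem 4.** *Let $M$ be blindly identifiable. Suppose that some set $A\subseteq U$ of $b$ nodes has closure $V\setminus\{0\}$ and that $H[A]$ is connected and non-bipartite. Then Algorithm 1 returns a faithful explanation in time $n^{O(b)}$.*

See Appendix A for the proof. By Theorem 1, all hypotheses hold if $A$ is an anchor with closure $V\setminus\{0\}$.

## 5 Two families of models

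Briefs and Bläser [2025] benchmark their algorithm on long missing cycles and on random graphs. We now consider both families with the graph withheld. A tree is a *star* if it has no undirected path with three edges.

### 5.1 A missing cycle with two chords

**Corollary 1.** *A blindly identifiable model on $n\ge2$ nodes has at least $n$ missing edges. For every rooted tree on $n\ge8$ nodes that is not a star, there is a blindly identifiable model with $n+1$ missing edges in which $\Sigma$ also determines the undirected tree.*

*Proof.* By Lemma 1(c), a blindly identifiable model has dimension $\binom{n+1}2+n-1-|\bar B|$. If $|\bar B|<n$, then $\mathcal V(M)$ is the space of all symmetric matrices. Complete confounding with arbitrary coefficients is then faithful, a contradiction.

For the construction, number the non-root nodes $v_1,\dots,v_{n-1}$ so that the tree edges of $v_1,v_2,v_3$ form a path in this order. Let $H-0$ be the cycle $v_1,\dots,v_{n-1}$ with the chords $\{v_1,v_3\}$ and $\{v_4,v_6\}$. It has a spanning cycle and two disjoint triangles, so it is $1$-robust. Since $v_2\in[v_1,v_3]$, the node $v_2$ sees $v_1$ and $v_3$ differently, and Theorem 2 applies. All degrees in $H-0$ are at least two and there is no $4$-cycle, so Theorem 3(a) applies as well. $\square$

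### 5.2 Random graphs

Fix a sequence of rooted trees $T_n$ on $n$ nodes. Let each bidirected edge, including those at the root, be missing independently with probability $q$. We say that the model is *determined* if it is the only faithful explanation of its generic covariance matrices.

**Theorem 5.**

*(a) Suppose that no $T_n$ is a star, and let $q=(\ln n+\ln\ln n+\gamma)/n$ for a constant $\gamma$. The probability that the model is blindly identifiable and the probability that it is determined both tend to $e^{-e^{-\gamma}}$.*

*(b) Suppose that the size of a largest matching in $T_n$ tends to infinity, and let $q\in(0,1)$ be constant. With probability tending to $1$, the model is determined, and Algorithm 1 with $b=3$ finds it in polynomial time.*

The proof is in Appendix B. It shows that in (a), with probability tending to $1$, the model is determined exactly when every node has at least two missing edges. Even when the graph is given, every non-root node needs at least one.

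## A Omitted proofs

**Proof of Lemma 1.** (a) By genericity, a polynomial over $\mathbb Q$ vanishes at $\Sigma$ iff it vanishes on $\mathcal V(M)$. So every explanation satisfies $\mathcal V(M)\subseteq\mathcal V(M')$, and faithfulness is the reverse inclusion. The statement on dimensions follows from irreducibility.

(b) If $|B'|\le|B|$, then $\dim\mathcal V(M')\le\operatorname{par}(M)$, and (a) applies. The parameters with some $\lambda_i=0$ map into a variety of smaller dimension defined over $\mathbb Q$, which cannot contain $\Sigma$.

(c) Take a faithful explanation. Then $\Sigma$ is a generic point of $\mathcal V(M')$, so it is a smooth point and a regular value of the parametrization of $M'$. Near the explanation, the real parameters that produce $\Sigma$ form a manifold of dimension $\operatorname{par}(M')-\dim\mathcal V(M)$. All these points are faithful explanations. Blind identifiability fixes their total effects, hence their coefficients and their error covariances. So the dimension is zero. Taking $M'=M$ gives $\dim\mathcal V(M)=\operatorname{par}(M)$, and then $|B'|=|B|$ follows in general. By (b), every solution for $M$ is a faithful explanation, so the solution is unique. $\square$

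**Proof of Lemma 4.** Let $j^*\in C$ see two neighbors in $C$ differently. All edges below belong to $H[C]$.

*Claim.* Let $Z\subseteq C\setminus\{j^*\}$ and let $H[C]$ be $(|Z|+1)$-robust. Suppose that numbers $c_i$ and $\tau_j$ satisfy $\tau_j=c_ia_{i,j}$ whenever $\{i,j\}$ is an edge and $j\notin Z$. Then $c_i=0$ for all $i\in C$, and hence $\tau_j=0$ for $j\notin Z$.

To prove the claim, let $i,i'\in C$. Each has a neighbor outside $Z\cup\{j^*\}$. These neighbors are joined by a walk of even length in $H[C]-Z-j^*$, since that graph is connected and non-bipartite. So there is a walk $i=i_0,j_1,i_1,\dots,j_m,i_m=i'$ with all $j_t\notin Z\cup\{j^*\}$. It gives

$$c_{i'}=c_i\prod_{t=1}^m\frac{a_{i_{t-1},j_t}}{a_{i_t,j_t}}.$$

If some $c_i$ is nonzero, then all are, and by (2) their ratios are rational functions that do not involve $z_{j^*}$. For neighbors $i,i'$ of $j^*$, we also have $c_{i'}/c_i=a_{i,j^*}/a_{i',j^*}$. The right-hand side tends to $1$ as $z_{j^*}\to\infty$, so it equals $1$. This contradicts the choice of $j^*$ and proves the claim.

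A linear functional of the edge weights that vanishes on all stresses is a combination $\sum_m\delta_m\sum_jw_{m,j}a_{m,j}$ of the equations (3). Its coefficient on an edge $\{m,j\}$ is $a_{m,j}\delta_m+a_{j,m}\delta_j$. By Lemma 3, $\delta$ is unique.

(a) Fix $i$ and consider the functional $(w\tau)_i$. It involves only edges at $i$. Lemma 3 for $H[C]-i$ shows that $\delta$ vanishes outside $i$. Hence $\tau_j=\delta_ia_{i,j}$ for all neighbors $j$ of $i$. Doing this for every $i$ and applying the claim with $Z=\emptyset$ gives $\tau=0$.

(b) The entry $(i,k)$ of $wG+G^Tw$ is the functional

$$\sum_jw_{i,j}G_{j,k}+\sum_jw_{k,j}G_{j,i}.$$

Let $\delta^{ik}=\delta^{ki}$ be its vector of multipliers. By Lemma 3 for $H[C]-\{i,k\}$, this vector vanishes outside $\{i,k\}$.

Fix $k\ne j^*$. Comparing coefficients on an edge $\{i,j\}$ with $j\ne k$ gives $G_{j,k}=c_ia_{i,j}$, where $c_i=\delta^{ik}_i$ for $i\ne k$ and $c_k=\delta^{kk}_k/2$. The claim with $Z=\{k\}$ shows that $\delta_i^{ik}=0$ for all $i$ and that $G_{j,k}=0$ for all $j\ne k$.

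If $\{i,k\}$ is an edge that avoids $j^*$, we thus have $\delta^{ik}=0$, and the coefficient on this edge gives $G_{i,i}+G_{k,k}=0$. Since $H[C]-j^*$ is connected and non-bipartite, $G_{k,k}=0$ for all $k\ne j^*$.

So only column $j^*$ of $G$ can be nonzero. Call it $\tau$. The hypothesis now says that $w\tau=0$ for all stresses, and (a) gives $\tau=0$. $\square$

**Proof that 2 implies 3 in Theorem 2.** Suppose that 3 fails. Then for each $j\neq0$, the tree edges of the nodes in $N(j)$ form a subtree, and $a_{i,j}$ has the same value $a_j$ for all $i\in N(j)$. Choose numbers $h_u$ with $h_j-h_{p(j)}=a_j$.

For a missing edge $\{i,j\}$, the number $\sigma_{u,v}-h_u-h_v$ is the same for all $u\in\{i,p(i)\}$ and $v\in\{j,p(j)\}$. It agrees for $\{i,j\}$ and $\{i',j\}$ if the tree edges of $i$ and $i'$ share an endpoint. By the subtree property and the connectivity of $H-0$, it is the same for all missing edges. Adding a constant to $h$ makes it zero.

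Each $h_u$ now contains the term $\omega_{0,0}/2$, so it is nonzero. For $u,v$ as above,

$$\operatorname{Cov}(X_u/h_u,\,X_v/h_v)=1/h_u+1/h_v.$$

The forms $X_j/h_j-X_{p(j)}/h_{p(j)}$ are therefore uncorrelated along $H$. So $\lambda'_j=h_j/h_{p(j)}\ne1$ is a second solution. $\square$

**Proof of Theorem 3.** Fix a tree with root $r$. In a faithful explanation, all coefficients must be $1$. Then $\varepsilon'_k=\sum_{l\in I_k}\pm\varepsilon_l$, where $I_k=[k,p'(k)]$ for $k\ne r$ and $I_r=\{0\}\cup[0,r]$.

Two such signed sums with supports $I$ and $J$ are uncorrelated iff

$$J\subseteq N(I).\tag{7}$$

Indeed, a common element $l$ contributes a term $\pm\omega_{l,l}$ that cannot cancel, and for disjoint supports no variable occurs twice.

Let $H^*$ be the graph of uncorrelated pairs of residuals. By (7) and linear independence, $k$ has degree at most $|N(I_k)|$ in $H^*$. The change of basis from $\varepsilon$ to $\varepsilon'$ has a nonzero determinant, so there is a permutation $\pi$ with $\pi(k)\in I_k$ for all $k$. Only $I_r$ contains $0$, so $\pi(r)=0$. Therefore

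$$2|E(H^*)|\le\sum_k|N(I_k)|\le\sum_k|N(\pi(k))|=2|E(H)|.\tag{8}$$

By Lemma 1(b) and (c), a faithful explanation on this rooted tree exists iff both inequalities are tight, and then $H'=H^*$.

The second inequality is tight iff $N(I_k)=N(\pi(k))$ for all $k$. For $k=r$, this is the stated condition on the root. For the other nodes together, it says that the weight of the tree attains the upper bound $\sum_{l\ne0}|N(l)|$. The true tree attains this bound, so this is the condition of maximum weight.

Suppose that the second inequality is tight, and let $\pi(k)$ and $\pi(l)$ be neighbors. Then $\pi(l)\in N(I_k)$, so $I_k\subseteq N(\pi(l))=N(I_l)$. By (7), $\{k,l\}$ is an edge of $H^*$. Hence the first inequality is tight too, and $\pi$ is an isomorphism.

For (a), a maximum-weight tree other than the true one has some $k\ne r$ with $|I_k|\ge2$. A node $l$ next to $\pi(k)$ on this path satisfies $N(\pi(k))\subseteq N(l)$. Conversely, let the tree edges of $k$ and $l$ share an endpoint and let $N(k)\subseteq N(l)$. Replacing the edge of $k$ by the edge between the two other endpoints preserves the weight. Statement (b) is immediate from the condition on the root. $\square$

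**Proof of Theorem 4.** There are $n^{O(b)}$ choices, and each takes polynomial time. Every candidate from step 5 is an explanation. By Lemma 1, it suffices to show that some candidate has $|B|$ bidirected edges.

Consider the choice of $r=0$, the tree edges of $A$, and a suitable spanning subgraph of $H[A]$. We argue in the normalized scale. The transformation of an edge $\{i,j\}$ has determinant $\pm a_{i,j}a_{j,i}\ne0$. The cycle does not give the identity, since the true solution is isolated by Lemma 3. So step 2 finds the true labels.

We show that all labels added in step 3 are then differences. Let $Y$ and $Y'$ be differences whose signatures differ from each other and from $\{1\}$. The value $\sigma_{0,u}$ depends only on the cluster of $u$. So $Y$ and $Y'$ each join two distinct clusters, and the two pairs of clusters are different. Their $z$-parts in (1) thus have different nonempty supports.

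Put $f_x=\operatorname{Cov}(Y,X_x)$ and $f'_x=\operatorname{Cov}(Y',X_x)$. If $X_u-tX_v$ is uncorrelated with $Y$ and $Y'$, then $f_uf'_v=f_vf'_u$. This is an identity between products of nonzero linear forms in the $\omega_{i,j}$, and $f_u$ is not proportional to $f'_u$. By unique factorization, $f_u$ is proportional to $f_v$. They have the same nonzero $z$-part, so $f_u=f_v$ and $t=1$.

The label $\varepsilon_i$ of a node $i\in U$ has $\eta=\sigma_{0,i}/\sigma_{0,p(i)}\ne1$. If two nodes $i,j\in U$ gave the same signature, unique factorization would yield $\{\sigma_{0,i},\sigma_{0,p(i)}\}=\{\sigma_{0,j},\sigma_{0,p(j)}\}$. Then $z_i=\pm z_j$, so $i=j$. Hence step 3 can perform every step of the closure, and it labels all tree edges.

Step 4 therefore recovers the normalized scale up to a common factor. By (7), the span in step 5 is generated by the $\varepsilon_l$ with $l\in N([u,v])$, so the weight is $d(u,v)$. By Theorem 3, the resulting candidate has $|B|$ bidirected edges. $\square$

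## B Estimates for random graphs

We write *whp* for "with probability tending to $1$".

**Proof of Theorem 5(a).** The probability that $H$ has minimum degree at least two tends to $e^{-e^{-\gamma}}$ [Erdős and Rényi, 1961; see also Bollobás, 2001]. Call a node *low* if its degree is at most seven. A fixed node is low with probability $O(\ln^6n/n)$. Whp, the following statements hold.

1. The root is not low, and fewer than $\sqrt n-3$ nodes are low or lie in $R$.
2. Among the root and the low nodes, no two are within distance two, and none lies on a cycle of length at most four.
3. $H$ contains no $K_{2,3}$ and no independent set of size $n/3$.
4. Every nonempty set of $s\le n/\ln^3n$ nodes spans fewer than $2s$ edges.
5. Every set of $s$ nodes with $n/\ln^3n\le s\le n/2$ has more than $\sqrt n$ neighbors outside it.

Statement 1 follows from Markov's inequality. The expected number of violations of 2, and of copies of $K_{2,3}$, is $(\ln n)^{O(1)}/n$. The expected number of independent sets of size $n/3$ is at most $2^ne^{-\Omega(n\ln n)}$. For a given $s$, statement 4 fails with probability at most $(en/s)^s(esq/4)^{2s}=O(1/\ln n)^s$. Statement 5 fails with probability at most $(en/s)^sn^{\sqrt n}e^{-qs(n/2-\sqrt n)}=e^{-\Omega(s\ln n)}$. Both bounds sum to $o(1)$.

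Suppose first that some node $k$ has degree at most one. By 1 and 2, it lies in $U$. Replace $\lambda_k$ by $\sigma_{0,k}/\sigma_{0,p(k)}\notin\{0,1\}$. This creates the missing edge $\{0,k\}$ and destroys at most one. By Lemma 1(b) and (c), the model is not blindly identifiable, so it is not determined either.

Now suppose that the minimum degree is at least two. Let $C$ be the set of nodes in $U$ that are not low. By 2, a node of $C$ has at most one low neighbor and at most one neighbor in $R$. So $H[C]$ has minimum degree at least six.

Delete at most two nodes from $H[C]$. Each remaining component has minimum degree at least four, so by 4 it has more than $n/\ln^3n$ nodes. By 1 and 5, it then has more than $n/2$ nodes. So there is only one component, and by 3 it is not bipartite. Hence $H[C]$ is $2$-robust.

Since $T_n$ is not a star, there is a node $m$ whose tree edge has further tree edges on both sides. Before drawing $H$, fix a node $i$ whose tree edge lies on the smaller side. The other side has at least $(n-2)/2$ edges. Whp, $i$ has a neighbor $j$ that has a neighbor $i'$ whose tree edge lies on the other side. Also whp, no node within distance two of $i$ is low or belongs to $R\cup\{0,m\}$, since the expected number of such nodes is $(\ln n)^{O(1)}/n$. Then $i,j,i'\in C$ and $m\in[i,i']\setminus N(j)$. So $C$ is an anchor.

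By 2, all neighbors of a low node lie in $C$. A node of $R$ is not low, and all its neighbors except the root lie in $C$. So the closure of $C$ is $V\setminus\{0\}$, and Theorem 1 applies.

Finally, suppose that $N(k)\subseteq N(l)$ for some $k\ne l$. Then $k$ lies on a $4$-cycle, so it is not low. But then $H$ contains a $K_{2,3}$, contradicting 3. By Theorem 3, the model is determined. $\square$

**Proof of Theorem 5(b).** Fix three non-root nodes and a pattern of adjacencies to them. Each other non-root node lies in $U$ and has this pattern with a constant positive probability, independently. By a union bound, whp every pattern for every triple is realized by at least three nodes of $U$. In the same way, whp no neighborhood contains another.

After deleting at most two nodes from $H[U]$, any two remaining nodes still have a common neighbor in it. So $H[U]$ is $2$-robust. By the assumption on matchings, whp two nodes $i,i'\in U$ have disjoint tree edges. Let $m$ be a node whose tree edge lies between them. Some $j\in U$ is adjacent to $i$ and $i'$ but not to $m$. Hence $U$ is an anchor.

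Take a triangle in $H[U]$. Its closure contains all common neighbors in $U$ of two of its corners, and every other non-root node has two neighbors among these. So the closure is $V\setminus\{0\}$. Theorems 1, 3 and 4 give the result. $\square$

## C Limitations of overidentification

**Proof of Proposition 1.** Let $m=5t+5$ and take the path $0\to1\to\dots\to3m$. The missing edges are all pairs $\{i,j\}$ with $1\le i\le m<j\le2m$ and all pairs inside $\{1\}\cup\{2m+1,\dots,3m\}$.

Add at most $t$ bidirected edges. The graph $H-0$ stays connected. One of the $t+1$ disjoint blocks of five consecutive nodes in $\{2m+1,\dots,3m\}$ is still a clique, hence an anchor. By (4) and Lemma 3, the parametrization has an injective differential, so Lemma 1(b) applies. Every solution for this graph is therefore a faithful explanation, and by Theorem 1 it has the true coefficients on the anchor. If $\lambda'_j=1$, the equation of a missing edge $\{i,j\}$ reads $(1-\lambda'_i)a_{i,j}=0$. So the true values propagate to all nodes, and the model is generically identifiable.

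We return to the original graph. For $0\le u\le m\le v\le2m$, the differences $X_u-X_0$ and $X_v-X_m$ are uncorrelated. Hence

$$\sigma_{u,v}=f_u+g_v,\qquad f_u=\sigma_{u,m}-\sigma_{0,m},\qquad g_v=\sigma_{0,v}.$$

Here $g_v\neq0$, and $f_u\ne0$ for $u\ge1$. Put $\lambda'_i=f_i/f_{i-1}$ for $2\le i\le m$ and $\lambda'_j=g_j/g_{j-1}$ for $m<j\le2m$, and keep the other coefficients.

For $u\ge1$, we have $\operatorname{Cov}(X_u/f_u,X_v/g_v)=1/f_u+1/g_v$. So $\varepsilon'_i$ and $\varepsilon'_j$ are uncorrelated for these $i$ and $j$. Each such $\varepsilon'_j$ is also uncorrelated with $X_0$. The residuals in the clique are unchanged.

We obtain an explanation in which the $m$ missing edges $\{1,j\}$ are replaced by the $m$ missing edges $\{0,j\}$. It is faithful by Lemma 1(b). But $\lambda'_j\ne1$ for $m<j\le2m$, since $g_j-g_{j-1}=z_j\neq0$. So the model is not blindly identifiable. $\square$
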